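# From an optimal single-row layout to near-optimal multi-row layouts

Claude

*Autonomous unpublished manuscript*

The Multi-Row Facility Layout Problem (MRFLP) is to place one-dimensional departments in $m$ rows with minimum weighted sum of horizontal distances. In practice the case of one row is far easier than that of two, and Dahlbeck, Fischer and Hungerländer proposed building double-row layouts from optimal single-row layouts. We study how much such a layout helps. Without it, a recent hardness result for linear arrangement excludes every constant approximation factor, even for unit lengths and 0/1 weights, unless $\mathcal P=\mathcal{NP}$. We prove that, once an optimal single-row layout of the same instance is given, the MRFLP has a polynomial-time approximation scheme, provided that $m$, the ratios between lengths and the ratios between positive weights are bounded. For arbitrary lengths and weights the same input yields the factor $O(m^4)$, hence a constant factor for two rows. In that generality the double-row problem has no approximation scheme, unless $\mathcal P=\mathcal{NP}$. Both algorithms rest on a new structural theorem: the order that an optimal single-row layout induces on any set of departments is optimal for that set, up to $3/2$ times the length of the set times the weight leaving it.

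**Key words.** Facilities planning and design; Row Layout Problem; Linear arrangement; Approximation scheme

## 1 Introduction

An instance of the Multi-Row Facility Layout Problem (MRFLP) consists of departments $V=\{1,\dots,n\}$ with lengths $\ell_i>0$, symmetric weights $w_{ij}\ge0$ and a number $m$ of rows. The task is to choose a row and a center $p_i\in\mathbb R$ for each department so as to solve

$$\min\ \sum_{i<j}w_{ij}|p_i-p_j|\qquad\text{s. t.}\quad |p_i-p_j|\ge\frac{\ell_i+\ell_j}{2}\ \text{ if $i\ne j$ share a row.}$$

We write $v_m^*$ for the optimal value. The cases $m=1$ and $m=2$ are the Single-Row and the Double-Row Facility Layout Problem (SRFLP and DRFLP). An instance is *equidistant* if all lengths are one.

Algorithms for the SRFLP are well developed. Semidefinite methods have solved an instance with 42 departments and give small gaps for much larger ones [16], and heuristics handle up to 1000 departments [20]. The equidistant SRFLP is the weighted Minimum Linear Arrangement Problem. It is polynomially solvable on unweighted trees [23]. Its approximation ratio $O(\sqrt{\log n}\log\log n)$ [6, 11] was recently improved to $O(\sqrt{\log n})$ [17], and Bonnet [5], building on [19], showed that every constant ratio is $\mathcal{NP}$-hard to achieve.

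For two rows, the exact method of [12] reaches 16 departments, and that of [2] reaches 25 in the equidistant case. Lower bounds are studied in [8] and heuristics in, e.g., [1, 7].

This discrepancy led Dahlbeck, Fischer and Hungerländer [9] to derive multi-row layouts from single-row layouts. They proved $v_m^*\le v_1^*/m$ for equidistant instances and the tight bound $v_2^*\le\frac{n-2}{n-1}v_1^*$ in general. Their construction heuristics arrange every row in the order of a given single-row layout, and they perform very well on benchmarks. However, these bounds compare the constructed layout with $v_1^*$. They leave open whether an optimal single-row layout can be turned into a layout that is provably close to $v_m^*$, which may be smaller than $v_1^*$ by any factor. The following example shows that keeping the order does not suffice.

**Example 1.** Let $k\in\mathbb N$, $\ell_1=\ell_4=2k+1$ and $\ell_2=\ell_3=1$. The non-zero weights are $w_{12}=w_{34}=1$, $w_{14}=k$ and $w_{23}=k(2k+2)$.

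- The order $(1,2,3,4)$ exceeds the constant $\sum_{i<j} w_{ij}(\ell_i+\ell_j)/2$ by $2k$, and $(1,3,2,4)$ exceeds it by $2k+2$. If 1 or 4 is not at an end, a pair of positive weight passes over it, and the excess is at least $2k+1$. So $(1,2,3,4)$ is the only optimal order, up to reversal.
- Placing 1 opposite 4 and, next to them, 2 opposite 3 gives $v_2^*\le 2k+2$.
- Suppose that both rows follow the order $(1,2,3,4)$. If 2 and 3 share a row, the value is at least $k(2k+2)$. Otherwise one of them follows 1 in its row and one of them precedes 4 in its row. Then $|p_1-p_4|+|p_2-p_3|\ge2k+2$, and the value is again at least $k(2k+2)$.

### 1.1 Main contribution

We show that an optimal single-row layout nevertheless removes most of the difficulty of approximating the MRFLP. Let $\pi$ be any single-row layout, let $v(\pi)$ be its value, and let $\Gamma(\pi)=v(\pi)-v_1^*$ be its gap. Our algorithms are deterministic and use only the instance and $\pi$.

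- Fix $m$, $\rho$ and $\varepsilon>0$. If any two lengths, and any two positive weights, differ by a factor of at most $\rho$, we compute in polynomial time an $m$-row layout of value at most
$$(1+\varepsilon)\Big(v_m^*+\frac{\Gamma(\pi)}{m}\Big),$$
see Theorem 8. For optimal $\pi$ this is an approximation scheme. The graph of positive weights is arbitrary, and the random instances of [9], for example, satisfy the assumption with $\rho=15$.
- For arbitrary lengths, weights and $m$, we compute in polynomial time a layout of value at most $O(m^4)\,v_m^*+9m\,\Gamma(\pi)$, see Theorem 12.
- Unless $\mathcal P=\mathcal{NP}$, no constant factor is possible without $\pi$, even for unit lengths and 0/1 weights. For arbitrary lengths and weights, the DRFLP has no approximation scheme even with an optimal $\pi$. These two statements use [5], see Section 6.
- For equidistant instances and optimal $\pi$, the linear programming heuristic of [9] is within a factor $m$ of the optimum, and this order of growth is correct, see Section 2.2.

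The main tool is Theorem 6. It shows that one optimal order solves the SRFLP on every subset of the departments, with an error that is controlled by the weight leaving the subset. We are not aware of an earlier result of this kind. The closest one we know compares the prefixes of suitably optimal orders with minimum cuts [13].

Supplying the optimum of a related problem is in the spirit of reoptimization [4]. We also use several standard techniques: dynamic programming over sets of departments [21], shifting [3], list scheduling [14], ordering by random points [22], spreading metrics [10] and ball growing [18]. Our results are theoretical. The running time of the scheme and the constant in Theorem 12 are large, and we report no experiments.

## 2 Layouts that keep the single-row order

In Section 2.1 we fix the notation and describe two elementary conversions between one row and $m$ rows. In Section 2.2 we analyze the equidistant heuristic of [9].

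### 2.1 Notation and two conversions

All data are rational. An *edge* is a pair of positive weight. We write $\ell(A)$ for the total length of $A\subseteq V$, $w(A,B)$ for the total weight between disjoint sets $A$ and $B$, and
$$f(A)=w(A,V\setminus A).$$

Department $i$ occupies the open interval $I_i=(p_i-\ell_i/2,\,p_i+\ell_i/2)$. The *depth* of a set of departments is the largest number of their intervals with a common point. A set of depth at most $m$ can be distributed over $m$ rows by a sweep from left to right. So an *$m$-row layout of $A$* is a vector $p\in\mathbb R^A$ of depth at most $m$. Its value $v(p)$ counts the pairs inside $A$, and the minimum is $v_m^*(A)$. The restriction of $p$ to a subset $X$ is $p_X$.

We identify an order $\pi$ with its space-free single-row layout starting at $0$, and denote its distances by $d^\pi_{ij}$. The order induced on $A$ is $\pi|A$. Its layout is again space-free, so $d^{\pi|A}_{ij}\le d^\pi_{ij}$.

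Two facts are used repeatedly. First, every layout $p$ of $V$ satisfies
$$v(p)=\int_{\mathbb R}f(\{i:p_i\le x\})\,dx.\tag{1}$$
Second, in an $m$-row layout, departments of length at most $\lambda$ whose centers lie in an interval of length $D$ have total length at most $m(D+\lambda)$.

The *balanced-row layout* of an order $\tau$ appends the departments, in this order and without spaces, to a currently shortest row [9, 14].

**Lemma 2.** *Let all departments of $A$ have length at most $\lambda$.*

*a) If $q$ is an $m$-row layout of $A$ and $\tau$ sorts $A$ by $q$, then $d^\tau_{ij}\le m(|q_i-q_j|+\lambda)$.*

*b) In the balanced-row layout $p$ of an order $\tau$ of $A$, the row lengths differ by at most $\lambda$, and $|p_i-p_j|\le d^\tau_{ij}/m+3\lambda/2$.*

*Proof.* Part a) is the second fact above. In b), the row lengths differ by at most $\lambda$ after every step. If $i$ starts at $s_i$ in $\tau$, it therefore starts in $[s_i/m-\lambda,\,s_i/m]$ in $p$. Hence $p_i-(s_i+\ell_i/2)/m\in[-\lambda,\lambda/2]$. □

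### 2.2 The equidistant case

A *fold* of $\pi$ cuts the order into groups of at most $m$ consecutive departments and uses these groups as consecutive columns. The linear program in [9, Section 2.2] computes a best fold.

**Proposition 3.** *In an equidistant instance, every order $\pi$ has a fold of value at most $m\,v_m^*+\Gamma(\pi)$.*

*Proof.* By [15] there is an optimal layout $q$ with integral centers. Call a pair *inner* if it lies in one column of $q$, and *outer* otherwise. For an inner pair let $o_{ij}$ count the departments of other columns between $i$ and $j$ in $\pi$.

List the columns of $q$ once from left to right and once from right to left, each column in the order of $\pi$. In both resulting orders an inner pair has distance $d^\pi_{ij}-o_{ij}$. The two distances of an outer pair have average at most $m|q_i-q_j|$. Both orders have value at least $v(\pi)-\Gamma(\pi)$, so
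$$\sum_{\text{inner}}w_{ij}o_{ij}+\sum_{\text{outer}}w_{ij}d^\pi_{ij}\le m\,v_m^*+\Gamma(\pi).$$

Split $\pi$ into maximal runs of departments from one column of $q$. Build a fold from left to right, adding a whole run to the current group if it fits and opening a new group otherwise. No distance exceeds $d^\pi_{ij}$.

It remains to show that inner pairs have distance at most $o_{ij}$. By additivity we may assume that no department of their column lies between $i$ and $j$, and that $i$ comes first. The case $o_{ij}=0$ is clear. Otherwise the distance can reach $d^\pi_{ij}=o_{ij}+1$ only if the predecessor of $j$ forms a group by itself. But the run of $j$ does not contain $i$, so it has at most $m-1$ members and would have joined that group. □

**Example 4.** Let $m=2k+1\ge3$. Take a path $1,\dots,m$ with weights $k$, and join a further department $0$ to $k+1$ with weight one. Every order has value at least $km+1$: either the path costs at least $km$, or it is laid out consecutively in its natural order and $0$ has distance at least $k+1$ from its neighbor. Thus $(1,\dots,k+1,0,k+2,\dots,m)$ is optimal. Every fold of this order has value at least $k=(m-1)/2$, whereas $v_m^*\le1$.

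## 3 Restrictions of optimal single-row layouts

An optimal order may scatter a set $A$ over the whole row, so there is no obvious way to replace $\pi|A$ by a better order. We show how to reinsert $A$ at a cost of order $f(A)\ell(A)$. Lengths and weights are arbitrary in this section.

**Lemma 5.** *For every order $\pi$ of $V$ and every $A\subseteq V$ there is an order $\sigma$ that agrees with $\pi$ on $V\setminus A$ and satisfies*
$$v(\sigma)\le v(\pi)-v(\pi|A)+v_1^*(A)+\tfrac32f(A)\ell(A).$$

*Proof.* Let $B=V\setminus A$. We may assume that $A$ and $B$ are non-empty. We divide the proof into three parts.

1\) *Splitting the objective.* Let $y_j$ be the center of $j\in B$ in $\pi|B$, and call the $|B|+1$ department borders in this layout *slots*. For a slot $z$ let $h(z)$ be the weight of the pairs in $B$ on opposite sides of $z$. An order $\sigma$ with $\sigma|B=\pi|B$ assigns a slot $\phi_i$ to every $i\in A$, namely the total length of the departments of $B$ before $i$.

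Split each distance into the part covered by $B$ and the part covered by $A$. This gives
$$v(\sigma)=v(\pi|B)+v(\sigma|A)+\Psi(\phi)+R(\sigma),\tag{2}$$
where
$$\Psi(\phi)=\sum_{\{i,j\}\subseteq A}w_{ij}|\phi_i-\phi_j|+\sum_{i\in A,\,j\in B}w_{ij}|\phi_i-y_j|+\sum_{i\in A}\ell_i\,h(\phi_i).$$
The term $R(\sigma)$ is the weighted part covered by $A$ of the distances between $A$ and $B$, so $0\le R(\sigma)\le f(A)\ell(A)$.

Now let $\phi$ minimize $\Psi$ over all assignments of $A$ to slots. Let $z_1<\dots<z_r$ be the slots it uses, and let $X_k$ be the set assigned to $z_k$. For $0\le s<t\le r$ put
$$X_{st}=X_{s+1}\cup\dots\cup X_t,\qquad L_{st}=\ell(X_{st}),\qquad b_{st}=w(X_{st},B).$$
Let $c_k=w(X_{0k},X_{kr})$ for $0<k<r$, and $c_0=c_r=0$.

2\) *The cuts $c_k$ are small on average.* We claim that
$$\sum_{k=s+1}^{t}\ell(X_k)(c_{k-1}+c_k)\le L_{st}(c_s+c_t+b_{st}).\tag{3}$$
We use induction on $t-s$. The case $t-s=1$ is trivial.

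For $t-s\ge2$, choose $J\in\{s+1,\dots,t\}$ with probability $\ell(X_J)/L_{st}$ and move all of $X_{st}$ to $z_J$. The expectation of the third sum in $\Psi$ does not change.

The first sum in $\Psi$ equals $\sum_k(z_{k+1}-z_k)c_k$, and only its terms with $s<k<t$ are affected. If $J\le k$, then $c_k$ is replaced by $c_t$, and the departments that cross $[z_k,z_{k+1}]$ are those of $X_{kt}$. This crossing adds at most $(z_{k+1}-z_k)b_{kt}$ to the second sum. If $J>k$, the same holds with $c_s$ and $b_{sk}$. Since $\phi$ is minimal,
$$0\le\sum_{s<k<t}(z_{k+1}-z_k)\Big(\frac{L_{sk}}{L_{st}}(c_t+b_{kt})+\frac{L_{kt}}{L_{st}}(c_s+b_{sk})-c_k\Big).$$
Hence some $k$ with $s<k<t$ satisfies
$$L_{st}\,c_k\le L_{sk}(c_t+b_{kt})+L_{kt}(c_s+b_{sk}).$$
By induction for $(s,k)$ and $(k,t)$, the left-hand side of (3) is at most
$$L_{st}\,c_k+L_{sk}(c_s+b_{sk})+L_{kt}(c_t+b_{kt})\le L_{st}(c_s+b_{sk}+c_t+b_{kt}).$$
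This proves (3).

3\) *Ordering the departments in a slot.* Let $\tau$ be an optimal order of $A$. Use the assignment $\phi$, and order either every $X_k$ by $\tau$ or every $X_k$ by the reverse of $\tau$. Consider the two orders induced on $A$. In both, the pairs inside the sets $X_k$ contribute at most $v_1^*(A)$. Averaged over the two, each department lies at the midpoint of its set. So the remaining pairs contribute on average
$$\tfrac12\sum_{k=1}^r\ell(X_k)(c_{k-1}+c_k)\le\tfrac12\ell(A)f(A),$$
by (3) with $s=0$ and $t=r$. Let $\sigma$ be the choice with the smaller value of $v(\sigma|A)$. Comparing (2) for $\sigma$ and for $\pi$ proves the lemma. □

**Theorem 6.** *For every order $\pi$ of $V$ and all pairwise disjoint sets $A_1,\dots,A_k\subseteq V$,*
$$\sum_{j=1}^k\big(v(\pi|A_j)-v_1^*(A_j)\big)\le\Gamma(\pi)+\frac32\sum_{j=1}^kf(A_j)\,\ell(A_j).$$

*Proof.* Apply Lemma 5 to $A_1,\dots,A_k$ in turn. No step changes the order induced on a later set, and the final order has value at least $v_1^*$. □

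## 4 The multi-row problem with bounded lengths and weights

By (1), the value of a layout is the integral of the weight passing over a point. Where this weight is large, Lemma 2 is accurate and the single-row order can be used. Where it is small, there are only polynomially many possibilities for the set of departments to the left. Theorem 6 allows us to combine these two observations.

Fix integers $m\ge2$ and $\rho\ge1$, and let $0<\varepsilon\le1$. After scaling, all lengths lie in $[1/\rho,1]$ and all positive weights lie in $[1,\rho]$. We put
$$\delta=\frac1{\lceil5/\varepsilon\rceil},\qquad K_0=\frac{4m^2\rho^3}{\delta},\qquad J=\frac{42m}{\delta},\qquad K_j=2^jK_0\quad(j=1,\dots,J).$$

We may assume that the graph of edges is connected. Indeed, the optimal values add up over the components, and the gaps of the orders induced on the components sum to at most $\Gamma(\pi)$.

**Lemma 7.** *Let $A\subseteq V$.*

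*a) Every $m$-row layout $q$ of $A$ satisfies $v_1^*(A)\le(1+\delta)m\,v(q)+K_0\ell(A)$.*

*b) The balanced-row layout $p$ of an order $\tau$ of $A$ satisfies $v(p)\le\frac{1+\delta}{m}v(\tau)+K_0\ell(A)$.*

*Proof.* We use Lemma 2 with $\lambda=1$, and $|A|\le\rho\,\ell(A)$.

a) If $|q_i-q_j|\ge1/\delta$, the additive term $m$ is at most $\delta m|q_i-q_j|$. Each department lies in at most $3m\rho/\delta$ other pairs. These pairs have total weight at most $\frac32m\rho^3\ell(A)/\delta$, and each is charged the additive term $m$.

b) If $d^\tau_{ij}\ge2m/\delta$, the additive term $3/2$ is at most $\delta d^\tau_{ij}/m$. Each department lies in at most $5m\rho/\delta$ other pairs. These pairs have total weight at most $\frac52m\rho^3\ell(A)/\delta$, and each is charged $3/2$. □

### 4.1 The algorithm

We build a directed acyclic graph whose nodes are the sets $S\subseteq V$ with $f(S)\le K_J$. At most $K_J$ edges leave such a set. By connectivity they determine it up to complementation, so the nodes can be listed in time $n^{O(K_J)}$.

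There is an arc $(S,S')$ whenever $S\subsetneq S'$. Put $A=S'\setminus S$. A *segment* for this arc is a width $D$ together with an $m$-row layout $p$ of $A$ whose intervals lie in $[0,D]$. Its cost is
$$\int_0^Df(S\cup\{i\in A:p_i\le x\})\,dx=v(p)+\sum_{i\in A}\big(w(i,S)\,p_i+w(i,V\setminus S')(D-p_i)\big)+w(S,V\setminus S')\,D.$$

Each arc receives one segment and the cost of that segment.

- If $|A|\le m\rho(1/\delta+1)$, we take a cheapest segment. It is found by enumerating the row assignments and row orders and solving a linear program for each.
- Otherwise we take the balanced-row layout of $\pi|A$, with $D=\ell(A)$.

In both cases Lemma 7 b) shows that the arc costs at most
$$\frac{1+\delta}{m}v(\pi|A)+\big(K_0+f(S)+f(S')\big)\ell(A).\tag{4}$$

The algorithm computes a shortest path from $\emptyset$ to $V$ and places its segments side by side. By (1), the value of this layout is the cost of the path.

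### 4.2 The approximation guarantee

**Theorem 8.** *Let $m\ge2$, $\rho\ge1$ and $0<\varepsilon\le1$ be fixed. Suppose that any two lengths, and any two positive weights, differ by a factor of at most $\rho$. Given any order $\pi$, one can compute in polynomial time an $m$-row layout of value at most $(1+\varepsilon)(v_m^*+\Gamma(\pi)/m)$.*

*Proof.* The running time is $n^{O(K_J)}$ times a polynomial in the input size, where $K_J=\rho^3\,2^{O(m/\varepsilon)}$. It remains to exhibit a cheap path.

Let $q$ be an optimal $m$-row layout. Put $S(x)=\{i:q_i\le x\}$ and $c(x)=f(S(x))$, and let $H(K)$ be the measure of $\{x:c(x)>K\}$. The function $H$ is non-increasing and has integral $v_m^*$, so $\sum_{j=1}^J\frac12K_jH(K_j)\le v_m^*$. Hence some $K\in\{K_1,\dots,K_J\}$ satisfies
$$K\,H(K)\le\frac{2v_m^*}{J}.\tag{5}$$

Take a grid of spacing $1/\delta$ with a uniformly random offset. Call a grid point $x$ *low* if $c(x)\le K$, and *high* otherwise. The distinct sets $S(x)$ at the low points form a path from $\emptyset$ to $V$. Consider consecutive low points $x<x'$ for which $A=S(x')\setminus S(x)$ is non-empty. We distinguish two cases.

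a) No high point lies between $x$ and $x'$. Then $|A|\le m\rho(1/\delta+1)$, so the arc has a cheapest segment. A translate of $q_A$ on $[x-\frac12,x'+\frac12]$ is a segment. Hence the arc costs at most
$$\int_x^{x'}c+\tfrac12\big(c(x)+c(x')\big).$$

b) There are $k\ge1$ high points between $x$ and $x'$. Then
$$\ell(A)\le m\Big(\frac{k+1}{\delta}+1\Big)\le\frac{3mk}{\delta},\qquad f(A)\le2K,\qquad v(q_A)\le\int_x^{x'}c.$$

Let $\mathcal A$ be the family of sets arising in case b), and let $L$ be their total length. The expected number of high points is $\delta H(K)$, so $\mathbb E[L]\le3mH(K)$. The sets in $\mathcal A$ are disjoint. Theorem 6 and Lemma 7 a) therefore give
$$\sum_{A\in\mathcal A}v(\pi|A)\le\sum_{A\in\mathcal A}v_1^*(A)+\Gamma(\pi)+3KL\le(1+\delta)m\sum_{A\in\mathcal A}v(q_A)+\Gamma(\pi)+4KL.$$
By (4) and $(1+\delta)/m\le1$, the arcs of case b) together cost at most
$$(1+\delta)^2\sum_{A\in\mathcal A}v(q_A)+\frac{1+\delta}{m}\Gamma(\pi)+7KL.$$

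Thus the whole path costs at most
$$(1+\delta)^2v_m^*+\frac{1+\delta}{m}\Gamma(\pi)+\sum_{x\text{ in the grid}}c(x)+7KL.$$
The third term has expectation $\delta v_m^*$. By (5), the fourth has expectation at most $42m\,v_m^*/J=\delta v_m^*$. Since $(1+\delta)^2+2\delta\le1+\varepsilon$, some offset gives a path of the required cost. □

Every exact algorithm for a class of single-row instances with bounded ratios thus yields an approximation scheme for $m$ rows. For example, the algorithm of [23] gives the following.

**Corollary 9.** *For every fixed $m$, the equidistant MRFLP on unweighted forests has a polynomial-time approximation scheme.*

## 5 The multi-row problem with arbitrary lengths and weights

With arbitrary data, heavy edges force some departments to lie opposite each other, and long departments take rows away from short ones. We describe this structure by a tree of clusters, which is computed without $\pi$. The order $\pi$ is then used to arrange the children of each cluster. Section 5.1 provides the ordering step, Section 5.2 constructs the tree, and Section 5.3 assembles the layout.

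### 5.1 Block orders

Let $A\subseteq V$ be partitioned into *classes*, and put $\Phi=\sum_Cf(C)\ell(C)$, summed over the classes $C$. A *block order* is a sequence of non-empty *blocks* that partition $A$, each contained in one class. The *span* of a pair in different blocks is the total length of its two blocks and of all blocks between them. Let $\beta$ denote the weighted sum of these spans.

**Lemma 10.** *a) For every $m$-row layout $q$ of $A$ there is a block order with $\beta\le9m\,v(q)+4m\Phi$.*

*b) Given an order $\tau$ of $A$, one can compute in polynomial time a block order with*
$$\beta\le9\Big(v(\tau)-\sum_Cv(\tau|C)\Big)+4\Phi.$$

*Proof.* We prove a common generalization. Let $p$ be a $\mu$-row layout of $A$, and let $y\in\mathbb R^A$ satisfy $|p_i-y_i|\le\ell(C)/2$ for $i\in C$. Define

- $E_1$ as the sum of $w_{ij}|p_i-p_j|$ over the pairs in different classes,
- $E_2$ as the sum of $w_{ij}|y_i-y_j|$ over the pairs in a common class.

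We construct a block order with $\beta\le9\mu(E_1+E_2)+4\mu\Phi$.

Part a) follows with $p=y=q$. For b), let $p$ be the layout of $\tau$. For $i\in C$ put $y_i=p_i-p_i'+\ell(C)/2$, where $p'_i$ is the center of $i$ in $\tau|C$. Then $|y_i-y_j|=d^\tau_{ij}-d^{\tau|C}_{ij}$ inside $C$, so $E_1+E_2=v(\tau)-\sum_Cv(\tau|C)$.

Cut each class $C$ into blocks by applying a grid of spacing $\ell(C)$ to the values $y_i$. A random offset separates $i$ and $j$ with probability at most $|y_i-y_j|/\ell(C)$. So we can choose the offsets such that
$$\sum_C\ \sum_{\{i,j\}\subseteq C\text{ separated}}w_{ij}\,\ell(C)\le E_2.\tag{6}$$
Two centers $p_i,p_j$ in one block of $C$ differ by at most $2\ell(C)$.

Independently for each block $X$, choose a representative $k\in X$ with probability $\ell_k/\ell(X)$, and then a uniformly random point $x_X\in I_k$. Sort the blocks by these points. For $i\in X\subseteq C$ we have $|x_X-p_i|\le\frac52\ell(C)$.

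Let $i\in X\subseteq C$ and $j\in X'\subseteq C'$ with $X\neq X'$. Condition on $x_X$ and $x_{X'}$, and let $Y$ be the interval between them. The expected total length of the blocks between $X$ and $X'$ is
$$\sum_{k\in A\setminus(X\cup X')}|I_k\cap Y|\le\mu|Y|.$$
Hence the expected span of $i$ and $j$ is at most
$$\mu\Big(|p_i-p_j|+\tfrac72\big(\ell(C)+\ell(C')\big)\Big).$$
The pairs with $C\ne C'$ contribute at most $\mu(E_1+\frac72\Phi)$. For $C=C'$ the bound is at most $\mu(|y_i-y_j|+8\ell(C))$, so by (6) these pairs contribute at most $9\mu E_2$. This proves existence.

In b), at most $|C|$ offsets need to be tried for a class $C$. Moreover, the blocks are ordered as their representatives are in $\tau$. So $\beta$ is a sum of polynomially many terms, each depending on at most three representatives, and the method of conditional expectations finds a suitable choice. □

### 5.2 A tree of clusters

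Let $r_k$ be the power of two with $r_k\le\ell_k<2r_k$. The *scales* are the powers of two from $\min_k r_k$ to $\max_k r_k$. Their number is polynomial in the input size. We minimize $\sum_{i<j}w_{ij}d_{ij}$ over all semimetrics $d$ on $V$ that satisfy
$$\sum_{k\in V}\Big(1-\frac{2d_{ik}}{\ell_k}\Big)^+\le m,\qquad i\in V,\tag{7}$$
$$\sum_{k:\,\ell_k<2r}\ell_k\Big(1-\frac{d_{ik}}{r}\Big)^+\le4mr,\qquad i\in V,\ r\text{ a scale}.\tag{8}$$
With auxiliary variables for the positive parts, this is a linear program of polynomial size.

The distances of an $m$-row layout are feasible. In (7), only departments whose interval contains the center of $i$ contribute. In (8), all contributing departments lie in a window of length $4r$. Thus an optimal solution $d$ has value at most $v_m^*$.

Put $\theta=1/(2m+2)$, and say that $k$ *covers* $i$ if $d_{ik}<\theta r_k$. Such a $k$ contributes more than $m/(m+1)$ to (7). Hence at most $m$ departments cover $i$, including $i$ itself.

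For each $k$ and each scale $r\le r_k$, let $B(k,r)$ minimize $f$ among the balls $\{i:d_{ik}\le t\}$ with $\theta r/4\le t<\theta r/2$. Then
$$\sum_{r\le r_k}r\,f(B(k,r))\le\frac4\theta\int_0^{\theta r_k/2}f(\{i:d_{ik}\le t\})\,dt.$$
An edge $\{i,j\}$ contributes at most $w_{ij}d_{ij}$ to this integral, and nothing unless $k$ covers $i$ or $j$. Summing over $k$ gives
$$\sum_k\sum_{r\le r_k}r\,f(B(k,r))\le16m(m+1)\,v_m^*.\tag{9}$$

A *cluster* is a set $P\subseteq V$ together with a number $r_P$, which we call its scale. A member $i$ is *long in $P$* if $\ell_i\ge r_P$, and *short in $P$* otherwise. The root is $V$ with $r_P=2\max_kr_k$, so all departments are short in it. A cluster without short members is a leaf.

The children of any other cluster $P$ are created as follows. Start with $U=P$ and repeat these steps until $U$ is empty.

1. Choose a longest department $k\in U$, and put $r=\min\{r_k,r_P/2\}$.
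2. Create the child $C=U\cap B(k,r)$ with *leader* $k$ and scale $r_C=r$.
3. Remove $C$ from $U$.

The child $C$ is *old* if its leader is long in $P$. In that case $r_C=r_P/2$. Otherwise $C$ is *new*. Then $r_C=r_k$, and all members of $C$ have length less than $2r_C\le r_P$.

Let $A_P$ be the union of the new children of $P$. Let $g(P)$ be the set of departments that are long in $P$ or in one of its ancestors. Scales strictly decrease along the tree, so clusters of equal scale are disjoint and the tree has polynomial size. Finally, put $\Lambda=\sum_P r_Pf(P)$, summed over all clusters except the root.

**Lemma 11.** *The tree has the following properties.*

*a) In a cluster $P$ other than the root, the members of length less than $2r_P$ have total length at most $5mr_P$.*

*b) Every cluster satisfies $|g(P)|\le m$. If $P$ is not a leaf, then $|g(P)|\le m-1$.*

*c) $\Lambda\le64m(m+1)\,v_m^*$.*

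*d) The sets $A_P$ can be divided into $m$ families of pairwise disjoint sets, and $\sum_Pf(A_P)\ell(A_P)\le15m\Lambda$.*

*Proof.* a) Apply (8) to the leader of $P$ with $r=r_P$. All members of $P$ are within distance $\theta r_P/2\le r_P/8$ of the leader.

b) Two members of a cluster $P'$ other than the root have distance less than $\theta r_{P'}$. If $k$ is long in $P'$, then $r_{P'}\le r_k$, so $k$ covers all of $P'$. Hence every element of $g(P)$ covers every member of $P$. A member that is short in $P$ covers itself and does not belong to $g(P)$.

c) Consider an edge that leaves some cluster, and let $P$ be the deepest cluster containing both ends. Let $C$ be the first child of $P$ that receives one of the ends, and let $k$ be its leader. Then the edge leaves $B(k,r_C)$. Later children have scale at most $r_C$. So all clusters left by the edge have scale at most $r_C$, and there are at most two of each scale. Their scales sum to at most $4r_C$. The claim follows from (9).

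d) The *rank* of $P$ is the number of new clusters on the path from the root to $P$, including $P$. The leaders of these clusters are distinct elements of $g(P)$. So a cluster that is not a leaf has rank in $\{0,\dots,m-1\}$. If $A_P$ meets $A_{P'}$ and $P\ne P'$, then one of the two clusters is a new child of the other or lies below such a child. Their ranks therefore differ, and we obtain the families by grouping according to rank.

At the root we have $f(A_P)=0$. Elsewhere $\ell(A_P)\le5mr_P$ by a), and an edge leaving $A_P$ leaves $P$ or an old child of $P$. Since old children have scale $r_P/2$, the sum is at most $5m(\Lambda+2\Lambda)$. □

### 5.3 Constructing the layout

**Theorem 12.** *Given an instance with arbitrary lengths, weights and number $m$ of rows, and any order $\pi$, one can compute in polynomial time an $m$-row layout of value at most $O(m^4)\,v_m^*+9m\,\Gamma(\pi)$. The implied constant is absolute.*

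*Proof.* We first describe the layout and then bound its value.

1\) *Construction.* Going up the tree, we compute centers $p^P\in\mathbb R^P$ such that the departments short in $P$ have depth at most $m-|g(P)|$. At a leaf all centers are $0$. At the root we obtain an $m$-row layout of $V$.

Let $C$ be a child of $P$. A member of $C$ that is short in $P$ is either short in $C$ or belongs to $g(C)\setminus g(P)$. Under $p^C$, these members therefore have depth at most
$$m-|g(C)|+|g(C)\setminus g(P)|=m-|g(P)|.$$

Apply Lemma 10 b) to $A_P$ and $\pi|A_P$, with the new children as classes. Denote the corresponding quantities by $\beta_P$ and $\Phi_P$. Put the old children of $P$, as additional blocks, in front of the resulting block order.

Each block $X$ lies in a child $C$ and takes its centers from $p^C$. Let $X'$ be the set of its members that are short in $P$, and let $Z$ be the union of their intervals. Close all spaces outside $Z$ by applying the map $x\mapsto|Z\cap(-\infty,x]|$ to the centers of $X$. This increases no distance and preserves the depth of $X'$. Afterwards all centers of $X$ and all intervals of $X'$ lie in $[0,\ell(X')]$. Placing these ranges side by side, in the order of the blocks, defines $p^P$. The depth condition holds.

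2\) *Value.* A pair inside one block is no farther apart than in $p^C$. The pairs in different blocks of $A_P$ contribute at most $\beta_P$. Every other pair has exactly one end in some old child $C$. Then $P$ is not the root, and by Lemma 11 a) the distance of the pair is at most $5mr_P=10mr_C$. Summing over the tree, the final layout has value at most
$$10m\Lambda+\sum_P\beta_P\le10m\Lambda+9\sum_P\Delta_P+4\sum_P\Phi_P,\tag{10}$$
where
$$\Delta_P=v(\pi|A_P)-\sum_{C\text{ new child of }P}v(\pi|C).$$
Lemma 11 a) also gives $\sum_P\Phi_P\le5m\Lambda$.

Let $q$ be an optimal $m$-row layout. Apply Lemma 10 a) to $q_{A_P}$, and order each block by $\pi$. The resulting order of $A_P$ shows that
$$v_1^*(A_P)\le\sum_{C\text{ new child of }P}v(\pi|C)+9m\,v(q_{A_P})+4m\Phi_P.$$
Consequently,
$$\Delta_P\le\big(v(\pi|A_P)-v_1^*(A_P)\big)+9m\,v(q_{A_P})+4m\Phi_P.$$

We now apply Theorem 6 to each of the $m$ families of Lemma 11 d). Within one family the values $v(q_{A_P})$ sum to at most $v_m^*$. Hence
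$$\sum_P\Delta_P\le m\,\Gamma(\pi)+\tfrac{45}{2}m\Lambda+9m^2v_m^*+20m^2\Lambda.$$
Inserting this into (10) and using Lemma 11 c) completes the proof. □

In particular, an optimal single-row layout yields a constant-factor approximation for every instance of the DRFLP.

## 6 Limits of the approach

We show that the single-row layout is needed in Theorems 8 and 12, and that Theorem 8 does not extend to arbitrary data. We use two results from the preprint of Bonnet [5]. Part a) below is contained in his Corollary 2. Part b) is his Lemma 4 applied to the instances of his Lemma 3. The bound on the number of edges is given in the proof of Lemma 4, and the order is the leaf order of its tree.

**Theorem 13** ([5]). *a) Minimum Linear Arrangement on unweighted graphs is $\mathcal{NP}$-hard to approximate within any constant factor.*

*b) There is an absolute constant $\gamma$ with the following property. For every $h\in\mathbb N$ there is $W\in\mathbb N$ such that, for loopless multigraphs with $N$ vertices and at most $WN^2$ edges, it is $\mathcal{NP}$-hard to distinguish between two cases:*

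- *(yes) in some vertex order, at most $\gamma N^2$ edges leave each prefix;*
- *(no) at least $h|S|(N-|S|)$ edges leave each vertex set $S$.*

**Corollary 14.** *For every fixed $m$, the equidistant MRFLP with 0/1 weights is $\mathcal{NP}$-hard to approximate within any constant factor.*

*Proof.* Such an instance has at most $v_1^*$ edges, and $mv_m^*\le v_1^*$ by [9, Corollary 6]. So Lemma 2 a) turns an $\alpha$-approximate $m$-row layout into an order of value at most $(\alpha+m)v_1^*$. Now apply Theorem 13 a). □

The next proof uses two long departments. In one row they lie at the two ends and enforce a prescribed order. In two rows they lie opposite each other and favor no order.

**Theorem 15.** *There is $\varepsilon_0>0$ such that the DRFLP with arbitrary lengths and weights is $\mathcal{NP}$-hard to approximate within $1+\varepsilon_0$, even if an optimal single-row layout is given.*

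*Proof.* Put $\kappa=(2\gamma+1)^2+3(2\gamma+1)+3\gamma$ and fix $h\ge24\kappa$. Let $G$ be a multigraph as in Theorem 13 b), with $e\le WN^2$ edges. We may assume $N\ge\max\{2,W\}$, since smaller instances can be decided by enumeration. We may also assume that all degrees are at most $2\gamma N^2$, since otherwise we are not in the yes case.

We regard $G$ as a layout instance whose weights are the edge multiplicities and whose lengths are $\ell_i=\deg(i)+WN$. These lengths are at most $\lambda=(2\gamma+1)N^2$, and their sum is $T\le3WN^2$.

Let $U$ consist of two disjoint copies of $G$, and fix any order $\pi_0$ of $U$. Let $a_i$ be the number of edges from $i$ to later departments minus the number to earlier ones. Add two departments $s$ and $t$ of length $L=13T$, with
$$w_{st}=4T,\qquad w_{si}=\ell_i+\frac{a_i}{2},\qquad w_{ti}=\ell_i-\frac{a_i}{2}\qquad(i\in U).$$
Then $w_{si},w_{ti}\ge\ell_i/2$ and $\sum_{i\in U} w_{si}=\sum_{i\in U} w_{ti}=2T$. Put $M=2TL+T^2=27T^2$.

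1\) *The order $(s,\pi_0,t)$ is optimal for one row.* Consider an order in which, after a possible reversal, $s$ precedes $t$. Suppose that a non-empty set $X$ precedes $s$, and move $s$ to the front. The pairs between $X$ and $t$ save at least $L\ell(X)/2$. The pairs containing $s$ lose at most $6T\ell(X)$, and no other distance increases. So $s$ is first in an optimal order, and by the same argument $t$ is last.

For such orders the value is a constant plus
$$\sum_{i\in U}a_ip_i+\sum_{\{i,j\}\subseteq U}w_{ij}|p_i-p_j|=\sum_{i\text{ before }j\text{ in }\pi_0}w_{ij}\big(p_i-p_j+|p_i-p_j|\big).$$
This expression is non-negative, and it vanishes for $\pi_0$.

2\) *In every double-row layout, the pairs containing $s$ or $t$ cost at least $M$.* Translate the layout so that $p_s+p_t=0$, and put $D=|p_s-p_t|$. If $D\ge L$, then $w_{st}D\ge M$.

Otherwise $s$ and $t$ block both rows on $\{x:|x|<(L-D)/2\}$, so every department of $U$ lies on one side of the origin. Since $U$ has total length $2T$ and depth at most two,
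$$\sum_{i\in U}\ell_i|p_i|=\sum_{i\in U}\int_{I_i}|x|\,dx\ge T(L-D)+\frac{T^2}{2}.$$
The pairs in question therefore cost at least
$$4TD+\sum_{i\in U}2\ell_i\Big(|p_i|-\frac D2\Big)\ge M.$$

3\) *The no case.* Consecutive centers in an order of $G$ are at least $WN$ apart. Hence
$$v_1^*(G)\ge WN\cdot h\sum_{k=1}^{N-1}k(N-k)\ge\frac{hWN^4}{8}.$$
Lemma 2 a) gives $2v_2^*(G)\ge v_1^*(G)-2\lambda e$. Together with 2), we obtain
$$v_2^*\ge M+2v_2^*(G)\ge M+2\kappa WN^4.$$

4\) *The yes case.* By (1), there is an order $\tau$ of $G$ with $v(\tau)\le\gamma N^2T$. Place $s$ opposite $t$. Put the balanced-row layout of $\tau$ directly to their right for one copy of $G$, and its mirror image directly to their left for the other copy.

The row lengths on each side are $T/2\pm u$ with $u\le\lambda/2$. So the pairs containing $s$ or $t$ cost $M+4u^2\le M+\lambda^2$. By Lemma 2 b),
$$v_2^*\le M+\lambda^2+v(\tau)+3\lambda e\le M+\kappa WN^4.$$

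Finally, $M\le243W^2N^4$. So the bounds in 3) and 4) differ by a factor of at least $1+\kappa/(243W+\kappa)$, which is a constant greater than one. □

## 7 Conclusion and future work

We studied how much an optimal single-row layout helps in solving the MRFLP with a fixed number of rows. For bounded ratios of lengths and of positive weights, it turns a problem that admits no constant approximation factor, unless $\mathcal P=\mathcal{NP}$, into one with an approximation scheme. For arbitrary data it gives a constant factor, and for two rows this cannot be improved to an approximation scheme, unless $\mathcal P=\mathcal{NP}$. This supports the approach of [9], with one qualification. In the worst case the single-row order has to be used on suitable subsets, which Theorem 6 permits, and cannot be kept as a whole.

Several questions remain. The exponent of the running time in Theorem 8 depends on $\varepsilon$, and we do not know whether this is necessary. In the instances of Theorem 15 neither the length ratio nor the weight ratio is bounded, so it is open whether a bound on only one of them suffices for an approximation scheme. It would also be useful to obtain a small constant for the DRFLP in Theorem 12, and to test whether local search over the arcs of Section 4.1 improves the existing heuristics.

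## References

[1] A. R. S. Amaral. A heuristic approach for the double row layout problem. *Annals of Operations Research*, 2020.

[2] M. F. Anjos, A. Fischer, and P. Hungerländer. Improved exact approaches for row layout problems with departments of equal length. *European Journal of Operational Research*, 270(2):514–529, 2018.

[3] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1):153–180, 1994.

[4] H.-J. Böckenhauer, J. Hromkovič, T. Mömke, and P. Widmayer. On the hardness of reoptimization. In *SOFSEM 2008*, pages 50–65. Springer, 2008.

[5] É. Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558, 2026.

[6] M. Charikar, M. Hajiaghayi, H. Karloff, and S. Rao. $\ell_2^2$ spreading metrics for vertex ordering problems. *Algorithmica*, 56(4):577–604, 2010.

[7] J. Chung and J. M. A. Tanchoco. The double row layout problem. *International Journal of Production Research*, 48(3):709–727, 2010.

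[8] M. Dahlbeck, A. Fischer, and F. Fischer. Decorous combinatorial lower bounds for row layout problems. *European Journal of Operational Research*, 286(3):929–944, 2020.

[9] M. Dahlbeck, A. Fischer, and P. Hungerländer. A study of the relation between the single-row and the double-row facility layout problem. Preprint, Optimization Online, November 2020.

[10] G. Even, J. Naor, S. Rao, and B. Schieber. Divide-and-conquer approximation algorithms via spreading metrics. *Journal of the ACM*, 47(4):585–616, 2000.

[11] U. Feige and J. R. Lee. An improved approximation ratio for the minimum linear arrangement problem. *Information Processing Letters*, 101(1):26–29, 2007.

[12] A. Fischer, F. Fischer, and P. Hungerländer. New exact approaches to row layout problems. *Mathematical Programming Computation*, 11(4):703–754, 2019.

[13] A. C. Giannopoulou, M. Pilipczuk, J.-F. Raymond, D. M. Thilikos, and M. Wrochna. Cutwidth: obstructions and algorithmic aspects. *Algorithmica*, 81(2):557–588, 2019.

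[14] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45(9):1563–1581, 1966.

[15] P. Hungerländer and M. F. Anjos. A semidefinite optimization-based approach for global optimization of multi-row facility layout. *European Journal of Operational Research*, 245(1):46–61, 2015.

[16] P. Hungerländer and F. Rendl. A computational study and survey of methods for the single-row facility layout problem. *Computational Optimization and Applications*, 55(1):1–20, 2013.

[17] A. Janfaza and M. Qaempanah. Approximating static and offline dynamic minimum linear arrangement. arXiv:2612.36378, 2026.

[18] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6):787–832, 1999.

[19] OpenAI. Constant-factor hardness of uniform sparsest cut. Manuscript, 2026.

[20] G. Palubeckis. Single row facility layout using multi-start simulated annealing. *Computers & Industrial Engineering*, 103:1–16, 2017.

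[21] J.-C. Picard and M. Queyranne. On the one-dimensional space allocation problem. *Operations Research*, 29(2):371–391, 1981.

[22] A. S. Schulz and M. Skutella. Scheduling unrelated machines by randomized rounding. *SIAM Journal on Discrete Mathematics*, 15(4):450–469, 2002.

[23] Y. Shiloach. A minimum linear arrangement algorithm for undirected trees. *SIAM Journal on Computing*, 8(1):15–32, 1979.
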